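\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\div}{\mathrm{div}\,}
\newcommand{\hd}{\mathcal{H}}
\newcommand{\restr}{{\mbox{\LARGE$\llcorner$}}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\spt}{\mathrm{spt}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\stackrel{*}{\rightharpoonup}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Vortices in phase field models for two-dimensional branched transportation with bounded cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

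\begin{abstract}
Wirth showed that every continuous, nondecreasing, concave transport cost $\tau$ with $\tau(0)=0$ is the energy of a straight branch in a suitable planar phase field model.
For his potentials we determine the limit of the minimal energies, given finitely many mollified point sources and sinks.
If $\tau$ is unbounded, the limit is the branched transport cost.
If $\tau$ is bounded, it is the value of a different problem, in which convex regions may be crossed for free at the price of $\frac12\sup\tau$ times their perimeter.
For the Steiner problem this gives half the perimeter of the convex hull instead of the length of the Steiner tree.
For bounded $\tau\neq0$, no other potential that is independent of the phase field parameter $\eps$ satisfies the correct lower bound for all sources.
Finally, the Oudet--Santambrogio energies with exponent $\alpha\to0$ yield the Steiner length of every finite set if and only if $\alpha\log\frac1\eps\to\infty$.
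\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^2$ be a bounded, open, convex set containing the closed unit disc.
A \emph{phase field cost} is a Borel function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$.
It defines an energy and its minimal value,
\begin{equation*}
E^c_\eps[\sigma]=\int_\Omega\frac{\eps^3}2|\nabla\sigma|^2+\frac1\eps c(\eps|\sigma|)\,\d x\,,
\qquad
m^c_\eps(g)=\inf\left\{E^c_\eps[\sigma]\,\middle|\,\sigma\in H^1_0(\Omega;\R^2),\ \div\sigma=g\right\}\,.
\end{equation*}
The energy per length of a straight branch with flux $w$ is the \emph{induced transport cost}
\begin{equation}\label{eqn:cell}
\tau^c(w)=\inf\left\{F^c[\psi]\,\middle|\,\int_\R\psi\,\d y=w\right\}
\quad\text{with }
F^c[\psi]=\int_\R\frac12|\psi'|^2+c(|\psi|)\,\d y\,.
\end{equation}
A \emph{source} is a finitely supported signed measure $f\neq0$ in $\Omega$ with $f(\Omega)=0$, and the points of $\spt f$ are its \emph{terminals}.
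We write $m^\tau(f)$ for the infimum of $\sum_e\tau(w_e)|e|$ over all finite networks with edges $e$, fluxes $w_e$, and divergence $f$.
We fix a bounded probability density $\rho$ with compact support and set $\rho_\eps=\eps^{-2}\rho(\cdot/\eps)$.
This article is about the following problem.

\begin{problem}[Consistent phase field cost]\label{pbm:consistent}
Given $\tau$, find a phase field cost $c$ with $\tau^c=\tau$ such that for every source $f$,
\begin{equation*}
\lim_{\eps\to0}m^c_\eps(f*\rho_\eps)=m^\tau(f)
\qquad\text{and}\qquad
\liminf_{\eps\to0}m^c_\eps(f_\eps)\geq m^\tau(f)\quad\text{whenever }f_\eps\wto f\text{ as measures on }\overline\Omega\,.
\end{equation*}
\end{problem}

\begin{definition}[Admissible and sublinear costs]
Following \cite{Wi19}, we call $\tau:[0,\infty)\to[0,\infty)$ \emph{admissible} if $\tau(0)=0$ and $\tau$ is continuous, concave, and nondecreasing.
We call a phase field cost $c$ \emph{sublinear} if $z(\phi)=c(\phi)/\phi$ is nonincreasing on $(0,\infty)$.
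\end{definition}

Wirth \cite[\S3--4]{Wi19} proved that every finite $\tau^c$ is admissible and that every admissible $\tau$ equals $\tau^c$ for a sublinear $c$.
His motivation was a formal argument according to which $\tau^c=\tau$ makes $E^c_\eps$ an approximation of branched transport.
We show how far this can be turned into a theorem on minimal values.
The answer involves a quantity $m^{\tau,\kappa}(f)\leq m^\tau(f)$, in which the network may also use convex \emph{lakes}.
Transport inside a lake is free, and its shore costs $\kappa$ per length (Definition~\ref{def:lakes}).
Our main results are as follows, where $\tau\neq0$ is admissible and $d=\sup\tau\in(0,\infty]$.
\begin{itemize}
\item
For every sublinear $c$ with $\tau^c=\tau$ and every source $f$ we have $m^c_\eps(f*\rho_\eps)\to m^{\tau,d/2}(f)$ (Theorem~\ref{thm:limit}).
For $d=\infty$ this is $m^\tau(f)$.
For the admissible costs that encode the Steiner problem it is half the perimeter of the convex hull of the terminals, which can be smaller than the Steiner length by an arbitrary factor (Example~\ref{exm:Steiner}).
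\item
If $d<\infty$, every phase field cost inducing $\tau$, sublinear or not, violates the lower bound in Problem~\ref{pbm:consistent} for some source (of possibly large mass).
Hence Problem~\ref{pbm:consistent} is solvable if and only if $\tau$ is unbounded (Theorem~\ref{thm:noRepair}).
\item
Take the power potentials inducing $w^\alpha$, and let $\alpha$ and $\eps$ tend to zero with $\alpha\log\frac1\eps\to\lambda\in[0,\infty]$.
Then the minimal values for $f*\rho_\eps$ converge to $m^{\mathbf1,\kappa}(f)$, where $\mathbf1(w)=1$ for $w>0$ and
\begin{equation*}
\kappa=\tfrac12e^{3\lambda/2}
\end{equation*}
(Theorem~\ref{thm:Steiner}).
To obtain the Steiner length of every finite set in this way, it is necessary and sufficient that $\eps$ decays faster than $e^{-C/\alpha}$ for every $C$.
\item
Adding $b_\eps\int|\sigma|\,\d x$ to the energy of a sublinear $c$ restores the limit $m^\tau(f)$ if $\eps\ll b_\eps\ll1$.
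It has no effect on the limit if $b_\eps\ll\eps$ and $c$ vanishes for large arguments (Theorem~\ref{thm:penalty}).
\end{itemize}

The rest of the introduction explains the mechanism and discusses earlier work.
Section~\ref{sec:lakes} introduces networks with lakes, and Section~\ref{sec:profiles} collects one-dimensional estimates.
Sections~\ref{sec:lower} and \ref{sec:upper} prove matching lower and upper bounds for phase field costs that may depend on $\eps$.
The results above are deduced in Section~\ref{sec:limit}.

\paragraph{Vortices.}
We first argue informally.
Raising $\eps|\sigma|$ from $0$ to a level $\phi$ across a curve costs
\begin{equation*}
B(\phi)=\int_0^\phi\sqrt{2c(s)}\,\d s
\end{equation*}
per length.
Suppose that $c$ vanishes beyond some level $\Phi$.
A branch with a very large flux then pays only for its two banks, so that $d=2B(\Phi)$.
Now fill a convex region with a vortex of magnitude at least $2\Phi/\eps$, leaving out a tiny island at its centre.
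The potential vanishes in the interior, and the Dirichlet term there is of order $\eps$.
Only the shore is paid for, at $d/2$ per length.
Any moderate flux can be superimposed on the vortex at no cost, so all terminals in the region are connected to each other.
This competitor is not seen by \eqref{eqn:cell}.
It is not seen by $\Gamma$-convergence with respect to weak-* convergence of fluxes either, since its mass is of order $1/\eps$.

\paragraph{Earlier work.}
For $\tau(w)=w^\alpha$ with $\alpha\in(\frac12,1)$, the $\Gamma$-convergence of $E^c_\eps$ is due to Oudet and Santambrogio \cite{Sa10,OuSa11}, and Monteil \cite{Mo17} incorporated the divergence constraint.
Monteil and Pegon \cite{MoPe22} treat general Lagrangians for point masses and indicate how $\Gamma$-convergence for fluxes follows by slicing.
These results concern weakly-* convergent fluxes, and it is pointed out already in \cite{Sa10} that compactness of minimizers is a separate question.
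Our lower bound assumes no bound on the mass of the fluxes.
The Steiner problem has been approximated by functionals of other types, for instance in \cite{LeSa14}, and in \cite{ChFeMe19} with the cost $1+\beta w$, $\beta>0$. Our results do not apply to these.
We are not aware of an earlier appearance of the limit problem with lakes.

Several ingredients of the proofs are borrowed.
Slicing was applied to these energies in \cite{Sa10}, and the correction of the divergence at the vertices follows \cite{OuSa11,Mo17}.
The truncation in Section~\ref{sec:lower} is a variant of the subtraction of piecewise constant functions used for compactness in fracture mechanics \cite{Fr19}.
The factor two between a branch and a shore is analogous to the one between a crack and the boundary of a void \cite{BrChSo07}.

\section{Networks with lakes and examples}\label{sec:lakes}

In this section $\tau:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\tau(0)=0$; it may jump at $0$.
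A \emph{network} is a finite sum $\sigma=\sum_ew_e\theta_e\hd^1\restr e$ over segments $e$ with length $|e|$, unit tangent $\theta_e$, and flux $w_e>0$.
For a compact convex set $K$ we denote by $\Per(K)$ its perimeter, which for a segment is twice the length.
By Cauchy's formula, $\Per(K)$ is the integral of the width of $K$ over all directions in $[0,\pi)$.
Consequently, the perimeter of the convex hull of a closed curve is at most the length of the curve, and
\begin{equation}\label{eqn:Cauchy}
\Per\Big(\conv\bigcup_{i=1}^NK_i\Big)\leq\sum_{i=1}^N\Per(K_i)
\qquad\text{if }\bigcup_{i=1}^NK_i\text{ is connected.}
\end{equation}

\begin{definition}[Network with lakes]\label{def:lakes}
A \emph{network with lakes} for a source $f$ consists of a network $\sigma$ and compact convex sets $K_1,\ldots,K_N$, $N\geq0$, such that
$f=\div\sigma+\sum_ig_i$ for finitely supported measures $g_i$ on $K_i$ with $g_i(K_i)=0$.
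For $\kappa\in(0,\infty)$ we let $m^{\tau,\kappa}(f)$ be the infimum of
\begin{equation*}
\sum_e\tau(w_e)|e|+\kappa\sum_{i=1}^N\Per(K_i)
\end{equation*}
over all networks with lakes for $f$.
For $\kappa=\infty$ we require $N=0$, so that $m^{\tau,\infty}=m^\tau$.
\end{definition}

\begin{lemma}[Reduction of networks]\label{thm:reduction}
Let $\mathcal W=\{|f(X)|\,:\,X\subset\spt f\}\setminus\{0\}$.
In the definition of $m^{\tau,\kappa}(f)$ one may require that all fluxes lie in $\mathcal W$ and that all edges and lakes lie in $\conv\spt f$.
In particular, $m^{\tau,\kappa}(f)$ depends on $\tau$ only through its values on the finite set $\mathcal W$.
\end{lemma}
\begin{proof}
We remove loops as in \cite[Lem.\,2.6]{BrWi18}.
For each lake add an abstract vertex, and join every atom $x$ of $g_i$ to it by an edge of zero cost carrying the signed flux $g_i(\{x\})$.
This gives a flow with divergence $f$ on a finite graph.
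If the edges with nonzero flux contain a cycle, add a circulation $t\in\R$ along it.
On the largest closed interval of $t$ on which no flux changes sign, the cost is concave and nonnegative, so it is minimal at a finite endpoint.
There one flux vanishes.
Repeating this we arrive at a forest, in which each flux has the form $|f(X)|$.

Next let $\pi$ be the nearest point projection onto $C=\conv\spt f$.
We claim $\pi(K)\subset\conv\pi(\partial K)$ for every compact $K$.
If $x\in K$ and $\pi(x)\in\partial C$, then the fibre of $\pi$ through $x$ is connected and unbounded, so it meets $\partial K$.
Any other $x\in K$ lies in the interior of $C$ and on a segment between two points of $K\cap C\cap(\partial K\cup\partial C)$, which belong to $\pi(\partial K)$.
This proves the claim.
Now project the endpoints of all edges, push each $g_i$ forward by $\pi$, and replace $K_i$ with $\conv\pi(\partial K_i)$.
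Since $\pi$ is $1$-Lipschitz, no length or perimeter increases.
\end{proof}

Without lakes there is a simple lower bound.
If the points $x_j$ have mutual distance at least $2r$, then
\begin{equation}\label{eqn:circles}
m^\tau(f)\geq\sum_j\int_0^r\tau\big(|f(\{|x-x_j|<s\})|\big)\,\d s\,.
\end{equation}
Indeed, the fluxes crossing a circle add up to at least the net mass inside it, and $\tau$ is subadditive and nondecreasing.

\begin{example}[Steiner problem]\label{exm:Steiner}
Let $X=\{x_0,\ldots,x_n\}\subset\Omega$ and $f_X=\delta_{x_0}-\frac1n\sum_{j=1}^n\delta_{x_j}$, and let $\tau=1$ on $[\frac1n,\infty)$.
An admissible choice is $\tau(w)=\min\{nw,1\}$.
By \cite[\S2]{Wi19} it is induced by the sublinear cost $c(\phi)=n\phi$ for $\phi^3<\frac9{32n}$ and $c(\phi)=0$ else.
By Lemma~\ref{thm:reduction}, $m^\tau(f_X)$ is the length $S(X)$ of a Steiner tree for $X$. On the other hand,
\begin{equation*}
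m^{\tau,\kappa}(f_X)\leq\kappa\,\Per(\conv X)
\qquad\text{and}\qquad
m^{\tau,1/2}(f_X)=\tfrac12\Per(\conv X)\,.
\end{equation*}
For the upper bound use $\conv X$ as the only lake.
For the lower bound note that each connected component of the union of all edges and lakes has $f_X$-measure zero, so one component contains $X$, and apply \eqref{eqn:Cauchy} to it.

For an equilateral triangle of side $1$ we obtain $m^{\tau,1/2}(f_X)=\frac32<\sqrt3=S(X)$.
For the regular $k\times k$ grid spanning $[-\frac12,\frac12]^2$ we have $m^{\tau,\kappa}(f_X)\leq4\kappa$, while $S(X)\geq k/2$ by \eqref{eqn:circles}.
\end{example}

\section{Properties of one-dimensional profiles}\label{sec:profiles}

In \eqref{eqn:cell} it suffices to consider \emph{bumps}, that is, nonnegative even functions that are nonincreasing on $[0,\infty)$.
To see this, rearrange $|\psi|$ and cut out a central segment to restore the mass, as in \cite{Wi19}.
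The first two parts of the next lemma are the Modica--Mortola estimate, with a bound on the width of the layer.

\begin{lemma}[Transition layers]\label{thm:layers}
Let $c$ be a phase field cost with finite $\tau^c$.
\begin{enumerate}
\item Every bump satisfies $F^c[\psi]\geq2B(\psi(0))$.
In particular, $B$ is finite near $0$, and it is finite everywhere if $c$ is sublinear.
\item For $\Phi,\eta>0$ with $B(\Phi)<\infty$ there are $T\leq\Phi^2/\eta$ and an increasing $\chi\in H^1((0,T))$ with $\chi(0)=0$, $\chi(T)=\Phi$, and $\int_0^T\frac12|\chi'|^2+c(\chi)\,\d y\leq B(\Phi)+\eta$.
\item Every nonnegative $\psi\in H^1((y_0,y_1))$ satisfies
\begin{equation}\label{eqn:segment1D}
\tau^c\Big(\int_{y_0}^{y_1}\psi\,\d y\Big)\leq\int_{y_0}^{y_1}\frac12|\psi'|^2+c(\psi)\,\d y+B(\psi(y_0))+B(\psi(y_1))\,.
\end{equation}
For constant $\psi$ this reads
\begin{equation}\label{eqn:plateau}
\tau^c(w)\leq z(\phi)w+2B(\phi)\qquad\text{for all }w,\phi>0\,.
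\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from $\frac12|\psi'|^2+c(\psi)\geq\sqrt{2c(\psi)}|\psi'|$.
For the second let $\chi$ be the inverse of $\phi\mapsto\int_0^\phi(\sqrt{2c}+\eta/\Phi)^{-1}\,\d s$ on $[0,\Phi]$.
This map is Lipschitz with almost everywhere positive derivative, so $\chi$ is absolutely continuous, and $T\leq\Phi^2/\eta$.
Since $\chi'=\sqrt{2c(\chi)}+\eta/\Phi$, its energy is at most $\int_0^T|\chi'|^2\,\d y=B(\Phi)+\eta$.
For the third part attach such a layer to each end of $\psi$, use that $\tau^c$ is nondecreasing, and let $\eta\to0$.
\end{proof}

From here until the end of Section~\ref{sec:upper} we consider a family of phase field costs $c_\eps$, with associated functions $z_\eps$, $B_\eps$, and $\tau_\eps=\tau^{c_\eps}$, such that
\begin{equation}\tag{H0}\label{eqn:H0}
c_\eps\text{ is sublinear, }\tau_\eps\text{ is finite, and }\tau_\eps(w)\to\tau(w)\in(0,\infty)\text{ as }\eps\to0\text{ for every }w>0\,.
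\end{equation}
With $\tau(0)=0$, the limit is a cost as in Section~\ref{sec:lakes}.
We abbreviate $E_\eps=E_\eps^{c_\eps}$ and $m_\eps=m^{c_\eps}_\eps$, and we write $E_\eps[\sigma;V]$ for the energy in a set $V$.

\begin{lemma}[Uniform profiles]\label{thm:profiles}
Assume \eqref{eqn:H0}.
For $w,\eta>0$ there is $L>0$ such that for all small $\eps$ there exists a bump $\psi_\eps\leq L$ with support in $[-L,L]$, mass $w$, and $F^{c_\eps}[\psi_\eps]\leq\tau(w)+\eta$.
Furthermore, $B_\eps(\Phi)$ and $c_\eps(\Phi)$ stay bounded as $\eps\to0$ for each fixed $\Phi>0$.
\end{lemma}
\begin{proof}
For small $\eps$ take a bump $\psi$ of mass $w$ with $F^{c_\eps}[\psi]\leq F_0=\tau(w)+\frac\eta2$.
Its height $H=\psi(0)$ is bounded independently of $\eps$, because
$\frac43H^{3/2}=\int_\R\sqrt\psi|\psi'|\,\d y\leq\sqrt{2wF_0}$.

We compress the flat parts of $\psi$.
For $\vartheta>0$ let $s(y)=\int_0^y\min\{1,|\psi'|/\vartheta\}\,\d t$ and define $\tilde\psi$ by $\tilde\psi(s(y))=\psi(y)$, extended by zero.
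This is a bump with support in $[-H/\vartheta,H/\vartheta]$ and slope $\max\{|\psi'(y)|,\vartheta\}$ at $s(y)$.
Its Dirichlet energy $\frac12\int|\psi'|\max\{|\psi'|,\vartheta\}\,\d y$ exceeds that of $\psi$ by at most $\vartheta H$.
Its mass is $\tilde w=\int\psi s'\,\d y\leq w$, and by sublinearity
\begin{equation*}
\int_\R c_\eps(\tilde\psi)\,\d y=\int_\R c_\eps(\psi)s'\,\d y\leq\int_\R c_\eps(\psi)\,\d y-z_\eps(H)(w-\tilde w)\,.
\end{equation*}
Now insert at the origin the piece $H+\vartheta(l-|y|)$, $|y|\leq l$, with $l$ chosen such that its mass is $w-\tilde w$.
Then $\vartheta l^2\leq w$, and the energy of the piece is at most $\vartheta^{3/2}w^{1/2}+z_\eps(H)(w-\tilde w)$.
For $\vartheta$ small, independently of $\eps$, the resulting bump has the required properties.

Finally, $2B_\eps(H)\leq F_0$ and $z_\eps(H)\leq F_0/w$.
Thus sublinearity gives
$\frac23\Phi\sqrt{2c_\eps(\Phi)}\leq B_\eps(\Phi)\leq F_0/2+\sqrt{2F_0/w}\,\Phi^{3/2}$.
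\end{proof}

\section{Lower bound without a bound on the mass}\label{sec:lower}

We use the slicing theory of $\BV$ functions \cite[\S3.11]{AFP00} and the following three results.
\begin{itemize}
\item
\emph{Planar sets of finite perimeter} \cite[Cor.\,1]{ACMM01}.
If $A\subset\R^2$ is bounded with finite perimeter, there are at most countably many rectifiable Jordan curves $\Gamma_i$ with $\Per(A;\cdot)=\sum_i\hd^1\restr\Gamma_i$ whose interiors cover $A$ up to a nullset.
\item
\emph{Bogovski\u\i's operator} \cite[\S III.3]{Ga11}.
On a bounded convex planar domain there is an integral operator which is a right inverse of the divergence and is bounded from $L^p$ functions of mean zero to $W^{1,p}_0$, $1<p<\infty$.
Its kernel $k(x,y)$ is continuous off the diagonal and bounded by $C/|x-y|$.
\item
\emph{Approximation by networks} \cite[Def.\,2.2, Lem.\,2.4, Prop.\,2.32]{BrWi18}.
Let $h$ be admissible with $0<h'(0)<\infty$.
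Let $\sigma=w\theta\hd^1\restr S+\sigma^{\mathrm d}$ be a compactly supported vector measure whose divergence is a measure, split into its rectifiable and diffuse parts, and set
$E^h[\sigma;V]=\int_{S\cap V}h(w)\,\d\hd^1+h'(0)|\sigma^{\mathrm d}|(V)$.
Then there are networks $\sigma^n$ in a fixed compact set with $\div\sigma^n\wto\div\sigma$ whose $h$-cost tends to $E^h[\sigma;\R^2]$.
\end{itemize}

The hypothesis of the next theorem says that the phase field cannot rest on a large area at any level that is cheaper to reach than $\kappa$, except near level zero.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eqn:H0}, and let $\kappa\in(0,\infty]$ satisfy
\begin{equation}\tag{H1}\label{eqn:H1}
\lim_{\eps\to0}\ \inf\left\{c_\eps(\phi)/\eps\,\middle|\,\delta\leq B_\eps(\phi)\leq k\right\}=\infty
\qquad\text{for all }0<\delta<k<\kappa\,.
\end{equation}
If $f$ is a source and $f_\eps\wto f$, then $\liminf_{\eps\to0}m_\eps(f_\eps)\geq m^{\tau,\kappa}(f)$.
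\end{theorem}
\begin{proof}
Consider a sequence $\eps\to0$ and fields $\sigma_\eps\in H^1_0(\Omega;\R^2)$, extended by zero, with $\div\sigma_\eps=f_\eps$ and $E_\eps[\sigma_\eps]\to E<\infty$.
We have to show $E\geq m^{\tau,\kappa}(f)$, and we pass to subsequences without relabelling.
Let $e_\eps$ be the integrand of $E_\eps[\sigma_\eps]$.
We may assume $e_\eps\wto\mu$ for a measure $\mu$ of mass $E$.

\emph{Step\,1.}
We find the lakes.
The functions $G_\eps=B_\eps(\eps|\sigma_\eps|)$ vanish outside $\Omega$, and Young's inequality gives $|\nabla G_\eps|\leq e_\eps$
(apply the chain rule with $\min\{\sqrt{2c_\eps},n\}$ in place of $\sqrt{2c_\eps}$ and let $n\to\infty$).
Hence $G_\eps\to G$ in $L^1$ and almost everywhere, with $|DG|\leq\mu$.
By \eqref{eqn:H1} the area of $\{\delta\leq G_\eps\leq k\}$ tends to zero, so almost everywhere $G=0$ or $G\geq\kappa$.
Set $A=\{G>0\}$.
If $A$ is a nullset, which is always so for $\kappa=\infty$, we take $N=0$ and $U=\R^2$ below and omit all terms containing $\kappa$.
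Otherwise the coarea formula yields $\kappa\Per(A;\cdot)\leq\mu$.
Let $\Gamma_i$ be the Jordan curves of $A$, and put $K_i=\conv\Gamma_i$ and $U=\R^2\setminus(K_1\cup\ldots\cup K_N)$.
Then
\begin{equation}\label{eqn:shores}
\kappa\sum_{i=1}^N\Per(K_i)\leq\kappa\sum_{i=1}^N\hd^1(\Gamma_i)\leq\mu(\R^2\setminus U)\,.
\end{equation}
Moreover, $\Per(A;U)\leq\sum_{i>N}\hd^1(\Gamma_i)$ and $|A\cap U|\leq\sum_{i>N}\hd^1(\Gamma_i)^2$ can be made arbitrarily small by the choice of $N$.

\emph{Step\,2.}
We estimate the flux through segments.
Let $w_0$ and $w_1$ be the smallest and the largest element of $\mathcal W$, and set
\begin{equation*}
a=\tau(w_0)/w_0\,,\qquad h(w)=\min\{aw,\tau(w),\tau(w_1)\}\,.
\end{equation*}
The cost $h$ is admissible and $a$-Lipschitz.
It equals $aw$ on $[0,w_0]$ and $\tau$ on $[w_0,w_1]$, so $m^{h,\kappa}(f)=m^{\tau,\kappa}(f)$ by Lemma~\ref{thm:reduction}.
The $\tau_\eps$ are nondecreasing and converge to $\tau\geq h$, and $h$ is continuous and eventually constant.
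Therefore $\sup(h-\tau_\eps)\to0$.
Put $\tilde G_\eps=G_\eps+\sup(h-\tau_\eps)$.
On almost every line of a given direction $\xi$ we apply \eqref{eqn:segment1D} to $\psi(t)=\eps|\sigma_\eps(x+\eps t\xi)|$ and obtain
\begin{equation}\label{eqn:segment}
h\Big(\int_{[x,y]}|\sigma_\eps|\,\d\hd^1\Big)\leq\int_{[x,y]}e_\eps\,\d\hd^1+\tilde G_\eps(x)+\tilde G_\eps(y)
\end{equation}
for $x,y$ on that line.

Let $p_\eps\in H^1_0(\Omega;\R^2)$ be the image of $f_\eps$ under Bogovski\u\i's operator.
Since $y\mapsto k(\cdot,y)$ is continuous from $\overline\Omega$ to $L^1$, we have $p_\eps\to p$ in $L^1$, with $\div p=f$.
We may assume $\sum_\eps\|p_\eps-p\|_{L^1}<\infty$.
Denoting by $\perp$ the rotation by a right angle, we can write
\begin{equation*}
\sigma_\eps=p_\eps+\nabla^\perp u_\eps
\end{equation*}
with $u_\eps\in H^2(\R^2)$ vanishing outside $\Omega$.
Fix an open square $Q\supset\overline\Omega$.
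We have $|\nabla u_\eps|\leq|\sigma_\eps|+|p_\eps|$, and $\tilde G_\eps\to0$ in $L^1(Q\setminus A)$.
Thus integrating \eqref{eqn:segment} gives
\begin{equation}\label{eqn:translation}
\int_{\{x\,:\,x,\,x+\xi\in Q\setminus A\}}h\big(|u_\eps(x+\xi)-u_\eps(x)|\big)\,\d x\leq C|\xi|+o(1)
\end{equation}
as $\eps\to0$, uniformly in $\xi\in\R^2$.

\emph{Step\,3.}
We remove the large circulations.
Fix a small $\eta>0$ and divide $Q$ into squares $q$ of side $r\leq\eta^2$.
Integrating \eqref{eqn:translation} over $|\xi|\leq2r$ yields
\begin{equation*}
\sum_q\int_{q\setminus A}\int_{q\setminus A}h\big(|u_\eps(x)-u_\eps(y)|\big)\,\d x\,\d y\leq Cr^3+o(1)\,.
\end{equation*}
Call $q$ good if $|q\setminus A|\geq\eta r^2$.
In each good square we can pick a point $y_q$, depending on $\eps$, such that
\begin{equation*}
\sum_{q\text{ good}}\int_{q\setminus A}h\big(|u_\eps(x)-u_\eps(y_q)|\big)\,\d x\leq C\eta+o(1)\,.
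\end{equation*}
Let $I_\eps\subset\R$ be the union of the intervals $(u_\eps(y_q)-1,u_\eps(y_q)+1)$, and let $Z_\eps=\{x\in Q\,|\,u_\eps(x)\notin I_\eps\}$.
The remaining squares contain at most an area $\eta|Q|$ of $Q\setminus A$.
Hence Chebyshev's inequality shows $|Z_\eps\setminus A|\leq C\eta$ for small $\eps$, with $C$ independent of $\eta$.
Define
\begin{equation}\label{eqn:truncation}
v_\eps(x)=\int_0^{u_\eps(x)}\mathbf1_{I_\eps}(t)\,\d t\,,
\qquad\text{so that}\qquad
|p_\eps+\nabla^\perp v_\eps|\leq|\sigma_\eps|+|p_\eps|\mathbf1_{Z_\eps}\quad\text{almost everywhere.}
\end{equation}
The $v_\eps$ vanish outside $\Omega$, are bounded by $2|Q|/r^2$, and also satisfy \eqref{eqn:translation}.
On bounded intervals $h(t)$ is at least a positive multiple of $t$, and $A$ has finite perimeter.
Thus the translate of $v_\eps\mathbf1_{\R^2\setminus A}$ by a small $\xi$ differs from this function by at most $C_\eta|\xi|+o(1)$ in $L^1$.
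By the Kolmogorov--Riesz theorem, $v_\eps\mathbf1_{\R^2\setminus A}$ converges in $L^1$ and almost everywhere to some $v\in\BV(\R^2)$, which vanishes on $A$ and outside $\Omega$.
Set
\begin{equation*}
\sigma=p+(Dv)^\perp\,.
\end{equation*}
Then $\div\sigma=f$.
The rectifiable part of $\sigma$ lives on the jump set $J_v$ and has flux $|v^+-v^-|$.

\emph{Step\,4.}
We bound the cost of $\sigma$.
Let $\tilde e_\eps=e_\eps+a|p_\eps|\mathbf1_{Z_\eps\setminus A}\wto\tilde\mu$.
The nonnegative measure $\tilde\mu-\mu$ has mass at most $a\sup\{\int_Z|p|\,\d x\,:\,|Z|\leq C\eta\}$, which vanishes as $\eta\to0$.
We claim that, as measures,
\begin{equation}\label{eqn:measures}
E^h[\sigma;\cdot]\leq\Lambda:=\tilde\mu+a|p|\mathbf1_A\,\d x+\tau(w_1)\Per(A;\cdot)\,.
\end{equation}
Fix a unit vector $\xi$ and a bounded open set $V$.
Almost every line $\ell$ of direction $\xi$ has the following properties.
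The set $A\cap\ell$ agrees up to a nullset with a finite union $A_\ell$ of closed intervals, the restriction $v_\ell$ of $v$ has bounded variation, $p_\eps\to p$ in $L^1(\ell)$, and $v_\eps\to v$ and $\tilde G_\eps\to0$ almost everywhere on $\ell\setminus A_\ell$.
Consider the scalar measure $\sigma_\ell=p\cdot\xi^\perp\hd^1+Dv_\ell$ on $\ell$.
For $x,y$ outside a nullset and in the same component of $\ell\setminus A_\ell$, \eqref{eqn:segment} and \eqref{eqn:truncation} imply
\begin{equation*}
h\big(|\sigma_\ell([x,y])|\big)
=\lim_{\eps\to0}h\Big(\Big|\int_{[x,y]}(p_\eps+\nabla^\perp v_\eps)\cdot\xi^\perp\,\d\hd^1\Big|\Big)
\leq\liminf_{\eps\to0}\int_{[x,y]}\tilde e_\eps\,\d\hd^1\,.
\end{equation*}
We sum this over finitely many nonoverlapping segments in $V_\ell=(V\cap\ell)\setminus A_\ell$.
We take short segments around the finitely many atoms of size at least $w_0/2$, and we exhaust the rest by segments so short that only the linear part of $h$ is used.
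Refining the segments gives
\begin{equation*}
a|\sigma_\ell^{\mathrm d}|(V_\ell)+\sum_{x\in V_\ell}h\big(|\sigma_\ell(\{x\})|\big)\leq\liminf_{\eps\to0}\int_{V\cap\ell}\tilde e_\eps\,\d\hd^1\,,
\end{equation*}
where $\sigma^{\mathrm d}_\ell$ is the nonatomic part.
In the interior of $A_\ell$ we have $\sigma_\ell=p\cdot\xi^\perp\hd^1$, and an atom at an endpoint of $A_\ell$ costs at most $\sup h=\tau(w_1)$.
Integrating over all lines, Fatou's lemma and the slicing theorems yield
\begin{equation*}
a|\sigma^{\mathrm d}\cdot\xi^\perp|(V)+\int_{J_v\cap V}h(|v^+-v^-|)\,|\nu_v\cdot\xi|\,\d\hd^1\leq\Lambda(\overline V)\,,
\end{equation*}
where $\nu_v$ is the normal to $J_v$.
Exhausting $V$ from inside, we may replace $\overline V$ by $V$.
The left-hand side is a measure with a density with respect to $E^h[\sigma;\cdot]$, and the supremum of these densities over a countable dense set of directions is $1$.
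This proves \eqref{eqn:measures}.
Together with Step\,1 it shows that for any $\delta>0$ we can choose $N$ and $\eta$ such that
\begin{equation}\label{eqn:weakLakes}
E^h[\sigma;U]+\kappa\sum_{i=1}^N\Per(K_i)\leq E+\delta\,.
\end{equation}

\emph{Step\,5.}
We return to finite networks.
Let $K_i'$ be compact convex neighbourhoods of the $K_i$ with $\kappa\sum_i\Per(K_i')\leq\kappa\sum_i\Per(K_i)+\delta$.
Choose smooth $\zeta_i\geq0$ with support in $K_i'$ whose sum is at most $1$ and equals $1$ outside $U$.
Then $\sigma_0=(1-\sum_i\zeta_i)\sigma$ satisfies $E^h[\sigma_0;\R^2]\leq E^h[\sigma;U]$ and $f=\div\sigma_0+\sum_ig_i$.
Here $g_i=\div(\zeta_i\sigma)$ is a measure on $K_i'$ with $g_i(K_i')=0$.
Approximate $\sigma_0$ by networks $\sigma^n$ as recalled above, and choose finitely supported $g_i^n\wto g_i$ on $K_i'$ with $g_i^n(K_i')=0$.
The finitely supported measures $f-\div\sigma^n-\sum_ig_i^n$ converge weakly-* to zero on a compact set, so the Wasserstein-1 distance between their positive and negative parts tends to zero.
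They are therefore divergences of networks with $\sum_eh(w_e)|e|\leq a\sum_ew_e|e|\to0$.
Adding these networks to $\sigma^n$ we obtain networks with lakes $K_i'$ for $f$.
By \eqref{eqn:weakLakes}, $m^{\tau,\kappa}(f)=m^{h,\kappa}(f)\leq E+2\delta$.
\end{proof}

\section{Construction of vortices and upper bound}\label{sec:upper}

A \emph{ring} is a bounded domain $D$ whose boundary consists of two disjoint smooth Jordan curves.
Write $t(x)=\mathrm{dist}(x,\partial D)$.
Every ring carries a function $v\in C^\infty(\overline D)$ with $|\nabla v|\geq1$ and values in some interval $[0,V]$, such that $v=t$ near the outer and $v=V-t$ near the inner curve.
Indeed, the harmonic function with boundary values $0$ and $1$ has no critical point in $\overline D$, since $D$ is conformal to a round annulus.
Multiply it by a large $V$ and interpolate near the boundary with $t$ and $V-t$, using a monotone cutoff in $t$.
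The derivative in the direction $\nabla t$ then keeps modulus at least $1$ there.

We say that a field $p$ \emph{crosses} a collar $\{x\in D\,|\,t(x)<s\}$ \emph{normally} if in the collar it vanishes outside finitely many disjoint rectangles standing on straight pieces of $\partial D$, and if on each rectangle it is normal to that piece and depends only on the tangential coordinate.

\begin{lemma}[Flooding a ring]\label{thm:flooding}
For every ring $D$ there are $s_D,C_D>0$ with the following property.
Let $c$ be sublinear with finite $\tau^c$, and let $\eps,\Phi,\eta>0$ satisfy $s=4\eps\Phi^2/\eta<s_D$.
Let $p\in H^1(D;\R^2)$ satisfy $\eps|p|\leq\Phi$ and cross $\Sigma=\{x\in D\,|\,t(x)<s\}$ normally.
Then there is a divergence-free $q\in H^1_0(D;\R^2)$ with $\eps|q|\leq C_D\Phi$ and
\begin{equation*}
E^c_\eps[p+q;D]\leq E^c_\eps[p;\Sigma]+\eps^3\int_D|\nabla p|^2\,\d x+\big(\hd^1(\partial D)+C_Ds\big)\big(B(2\Phi)+\eta\big)+C_D\Big(\eps\Phi^2+\frac{c(\Phi)}\eps\Big)\,.
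\end{equation*}
\end{lemma}
\begin{proof}
Choose $s_D$ so small that on $\{t<s_D\}$ the function $t$ is smooth and equals $v$ or $V-v$.
Let $\chi:[0,T]\to[0,2\Phi]$ be the layer from Lemma~\ref{thm:layers}, extended by $2\Phi$.
Then $\eps T\leq s$. Set
\begin{equation*}
q=\tfrac1\eps\chi\big(\tfrac t\eps\big)\nabla^\perp v\,.
\end{equation*}
The scalar factor is locally a function of $v$, so $\div q=0$.

On $\{t<\eps T\}$ we have $|\nabla v|=1$, so the energy density of $q$ is
$\frac1\eps\big(\frac12|\chi'|^2+c(\chi)\big)+\frac\eps2\chi^2|\nabla^2v|^2$.
By the coarea formula its integral is at most $(\hd^1(\partial D)+C_Ds)(B(2\Phi)+\eta)+C_D\eps\Phi^2$.
On the rectangles we have $p\cdot q=0$ and $\nabla p:\nabla q=0$.
In particular $\max\{|p|,|q|\}\leq|p+q|\leq|p|+|q|$, and sublinearity gives $c(\eps|p+q|)\leq c(\eps|p|)+c(\eps|q|)$.
Hence on $\{t<\eps T\}$ the energy of $p+q$ is at most the sum of the energies of $p$ and $q$.

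On the rest of $D$ we have $2\Phi\leq\eps|q|\leq C_D\Phi$.
Thus $\Phi\leq\eps|p+q|\leq C_D\Phi$, and $c(\eps|p+q|)\leq C_Dc(\Phi)$ by sublinearity.
Finally, $\frac12\eps^3|\nabla(p+q)|^2\leq\eps^3|\nabla p|^2+C_D\eps\Phi^2$ there.
\end{proof}

We use this lemma twice.
The first application is at scale $\eps$ around the vertices of a network.
Since $c_\eps$ may blow up at $0$, an arbitrary correction of the divergence could have infinite energy.
A small vortex prevents this by keeping the field away from zero.

\begin{lemma}[Diffuse networks]\label{thm:networks}
Assume \eqref{eqn:H0}.
Consider a network in $\Omega$ with divergence $f$ whose edges meet only at common endpoints.
For each edge let $\psi_{e,\eps}\leq L$ be bumps of mass $w_e$ with support in $[-L,L]$ and $F^{c_\eps}[\psi_{e,\eps}]\leq L$.
Then there are $C>0$ and, for small $\eps$, fields $p_\eps\in H^1_0(\Omega;\R^2)$ with $\div p_\eps=f*\rho_\eps$ and $\eps|p_\eps|\leq C$ such that the following holds.
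Within distance $C\eps$ of the vertices, $p_\eps$ has energy $O(\eps)$.
Elsewhere it equals $\frac1\eps\psi_{e,\eps}(\mathrm{dist}(\cdot,e)/\eps)\theta_e$ within distance $L\eps$ of an edge $e$, and it vanishes otherwise.
\end{lemma}
\begin{proof}
The prescribed field is divergence-free away from the vertices, so it remains to define $p_\eps$ near a vertex, say $0$.
We look for it in the form $\frac1\eps P(\cdot/\eps)$, whose energy is $\eps$ times the energy $E_1^{c_\eps}$ of $P$.
All bounds below are independent of $\eps$.

Let $\omega_e=\pm\theta_e$ be the directions in which the edges leave $0$, and let $\zeta$ be smooth with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$.
Set $P_0(y)=\sum_e\zeta(y\cdot\omega_e)\psi_{e,\eps}(y\cdot\omega_e^\perp)\theta_e$.
Choose a disc around $0$ that contains $\spt\rho$ and $\spt\div P_0$, and outside of which the half-strips carrying $P_0$ are disjoint.
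The function $\div P_0$ is bounded and has integral $\sum_ew_e\,\omega_e\cdot\theta_e=f(\{0\})$.
Bogovski\u\i's operator on the disc provides $P_1$, bounded in $W_0^{1,4}$ and hence in $L^\infty$, with $\div(P_0+P_1)=f(\{0\})\rho$.
Let $\Phi$ be a bound for $|P_0+P_1|$.

Take a ring $D\ni0$ whose hole stays away from the rays $[0,\infty)\omega_e$ and whose outer curve meets each ray once, orthogonally and in the interior of a straight piece.
Fix $R$ large.
Then Lemma~\ref{thm:flooding} applies to $c_\eps$ and the field $R(P_0+P_1)(R\,\cdot)$ on $D$, with $\eta=1$ and with $1/R$ in place of $\eps$.
Indeed, the collar has width $4\Phi^2/R$, and in it this field consists of disjoint strips of width $2L/R$.
The right-hand side in Lemma~\ref{thm:flooding} is bounded, by the assumptions on $\psi_{e,\eps}$ and by Lemma~\ref{thm:profiles}.
Scaling back, we obtain a bounded divergence-free $P_2\in H^1_0(RD;\R^2)$ such that $P=P_0+P_1+P_2$ has bounded energy in $RD$.
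Outside $RD$, the field $P$ consists of the prescribed disjoint strips.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eqn:H0}.
Let $\kappa=\infty$, or let $\kappa\in(0,\infty)$ and assume that there are $\Phi_\eps\to\infty$ with
\begin{equation}\tag{H2}\label{eqn:H2}
\limsup_{\eps\to0}B_\eps(\Phi_\eps)\leq\kappa
\qquad\text{and}\qquad
\eps\Phi_\eps^2+c_\eps(\Phi_\eps)/\eps\to0\,.
\end{equation}
Then $\limsup_{\eps\to0}m_\eps(f*\rho_\eps)\leq m^{\tau,\kappa}(f)$ for every source $f$.
\end{theorem}
\begin{proof}
By Lemma~\ref{thm:reduction} it suffices to bound the left-hand side by the cost of a given network with lakes inside $\conv\spt f\subset\Omega$.

\emph{Step\,1.}
We prepare the geometry.
By \eqref{eqn:Cauchy} we may merge intersecting lakes until the $K_i$ are disjoint.
Inside each $K_i$ add a network with divergence $g_i$, so that the total divergence is $f$.
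Subdivide edges and merge overlapping ones until edges meet only at common endpoints and each edge is either \emph{wet}, that is, contained in a lake, or \emph{dry}, that is, outside the lakes except for its endpoints.
Since $\tau$ is subadditive and nondecreasing, the dry edges cost no more than the original network.

Fix $\eta\in(0,1)$.
Surround the $K_i$ by smooth Jordan curves in $\Omega$ of length at most $\Per(K_i)+\eta$, which bound disjoint closed regions containing dry edges of total length at most $\eta$.
We may assume that the curves avoid the vertices and meet edges only orthogonally in straight pieces.
To achieve this, start from convex curves transversal to the edges and modify them near the finitely many crossings.
From each enclosed region remove a closed disc of circumference at most $\eta$ that misses the edges.
This leaves rings $D_i$ with $\hd^1(\partial D_i)\leq\Per(K_i)+2\eta$.

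\emph{Step\,2.}
We choose the profiles.
On a dry edge use the bump from Lemma~\ref{thm:profiles} with energy at most $\tau(w_e)+\eta$.
On a wet edge use $\psi(\eta\,\cdot)$, where $\psi$ is the bump from Lemma~\ref{thm:profiles} with mass $\eta w_e$ and energy at most $\tau(w_e)+1$.
This profile has mass $w_e$, energy bounded independently of $\eps$, and Dirichlet energy at most $\eta(\tau(w_e)+1)$.
Let $p_\eps$ be given by Lemma~\ref{thm:networks}. Then
\begin{equation*}
\limsup_{\eps\to0}\sum_i\eps^3\int_{D_i}|\nabla p_\eps|^2\,\d x\leq C\eta\,,
\end{equation*}
where $C$ depends on the network but not on $\eta$.

\emph{Step\,3.}
We flood the rings, if there are any.
For small $\eps$ we have $\eps|p_\eps|\leq\Phi_\eps$.
The collars of width $4\eps\Phi_\eps^2/\eta\to0$ are crossed normally by $p_\eps$, and only along dry edges.
Let $q_{i,\eps}$ be the vortices from Lemma~\ref{thm:flooding}.
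By sublinearity and \eqref{eqn:H2},
\begin{equation*}
B_\eps(2\Phi_\eps)-B_\eps(\Phi_\eps)\leq2\Phi_\eps\sqrt{c_\eps(\Phi_\eps)}\leq\eps\Phi_\eps^2+c_\eps(\Phi_\eps)/\eps\to0\,.
\end{equation*}
The field $\sigma_\eps=p_\eps+\sum_iq_{i,\eps}$ has divergence $f*\rho_\eps$, and we conclude
\begin{equation*}
\limsup_{\eps\to0}E_\eps[\sigma_\eps]\leq\sum_{e\text{ dry}}(\tau(w_e)+\eta)|e|+C\eta+\sum_i(\Per(K_i)+2\eta)(\kappa+\eta)\,.
\end{equation*}
Letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Identification of the limit problem}\label{sec:limit}

We first show that a bounded transport cost always provides a level at which a vortex is cheap.

\begin{lemma}[Cheap levels]\label{thm:levels}
Let $c$ be a phase field cost with $d=\sup\tau^c\in(0,\infty)$.
Then there are $\Phi_\eps$, bounded away from zero, with $\limsup_{\eps\to0}B(\Phi_\eps)\leq d/2$ and $\eps\Phi_\eps^2+c(\Phi_\eps)/\eps\to0$.
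If $c$ is sublinear, one can achieve $\Phi_\eps\to\infty$.
\end{lemma}
\begin{proof}
First suppose $B(\infty)\leq d/2$.
Let $\vartheta_\eps=\max\{\sqrt\eps,B(\infty)-B(\eps^{-1/4})\}\to0$ and $l=\sqrt{\vartheta_\eps/\eps}\geq\eps^{-1/4}$.
Since $\int_l^{2l}\sqrt{2c}\,\d\phi\leq\vartheta_\eps$, there is $\Phi_\eps\in[l,2l]$ with $2c(\Phi_\eps)\leq\vartheta_\eps^2/l^2=\eps\vartheta_\eps$.
As $\eps\Phi_\eps^2\leq4\vartheta_\eps$, these levels have all required properties.

In general, take bumps of mass $n$ and energy at most $d+\frac1n$, with heights $H_n$.
Then $2B(H_n)\leq d+\frac1n$.
If the $H_n$ are unbounded, we are in the first case.
Otherwise, there are bounded levels $\phi_n\in(0,H_n]$ with $z(\phi_n)\leq(d+1)/n$.
They stay away from zero by \eqref{eqn:plateau} and $\tau^c\neq0$, and we may take $\Phi_\eps=\phi_n$ with $n=\lceil\eps^{-2}\rceil$.
If in addition $c$ is sublinear, then $c$ vanishes beyond $\liminf_n\phi_n$.
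Hence $B(\infty)\leq d/2$, and we are again in the first case.
\end{proof}

\begin{theorem}[Limit of the minimal energies]\label{thm:limit}
Let $\tau\neq0$ be admissible, let $d=\sup\tau\in(0,\infty]$, and let $c$ be sublinear with $\tau^c=\tau$.
For every source $f$,
\begin{equation*}
\lim_{\eps\to0}m^c_\eps(f*\rho_\eps)=m^{\tau,d/2}(f)
\qquad\text{and}\qquad
\liminf_{\eps\to0}m^c_\eps(f_\eps)\geq m^{\tau,d/2}(f)\quad\text{whenever }f_\eps\wto f\,.
\end{equation*}
If $m^{\tau,d/2}(f)<m^\tau(f)$, then all fields $\sigma_\eps\in H^1_0(\Omega;\R^2)$ with $\div\sigma_\eps=f*\rho_\eps$ and $E^c_\eps[\sigma_\eps]\to m^{\tau,d/2}(f)$ satisfy $\liminf_{\eps\to0}\eps\|\sigma_\eps\|_{L^1}>0$.
\end{theorem}
\begin{proof}
We apply Theorems~\ref{thm:lower} and \ref{thm:upper} with $c_\eps=c$ and $\kappa=d/2$.
For $d<\infty$, \eqref{eqn:H2} is Lemma~\ref{thm:levels}.
For \eqref{eqn:H1} let $\delta\leq B(\phi)\leq k<d/2$ and fix $w$ with $\tau(w)>2k$.
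Then \eqref{eqn:plateau} gives $z(\phi)\geq(\tau(w)-2k)/w$, and $B(\phi)\geq\delta$ keeps $\phi$ away from zero.
Thus $c(\phi)$ is bounded below by a positive constant.

Finally, suppose $\eps\|\sigma_\eps\|_{L^1}\to0$ along a subsequence.
Then $G=0$ in the proof of Theorem~\ref{thm:lower}.
That proof then produces no lakes and yields $m^{\tau,d/2}(f)\geq m^\tau(f)$.
\end{proof}

The cost $\tau$ need not determine $c$ \cite[\S2]{Wi19}, and one might hope to suppress the vortices by making $c$ large at most high levels.
This does not work, because a circular vortex needs only a single level.

\begin{theorem}[Solvability of Problem~\ref{pbm:consistent}]\label{thm:noRepair}
Let $c$ be any phase field cost such that $\tau=\tau^c$ satisfies $d=\sup\tau\in(0,\infty)$.
For every $M>0$ there are a source $f$ and smooth $f_\eps\wto f$ with
\begin{equation*}
\limsup_{\eps\to0}m^c_\eps(f_\eps)\leq\pi d
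\qquad\text{and}\qquad
m^\tau(f)\geq M\,.
\end{equation*}
Consequently, for admissible $\tau\neq0$, Problem~\ref{pbm:consistent} has a solution if and only if $\tau$ is unbounded.
\end{theorem}
\begin{proof}
We use polar coordinates $(r,\theta)$ with unit vectors $e_r,e_\theta$.
Let $g$ be smooth with compact support in $\{0<r<1\}$, and let $\eta>0$ be so small that $\spt g\subset D=\{\eta<r<1\}$.
Take $\Phi_\eps$ from Lemma~\ref{thm:levels} and the layer $\chi_\eps$ from $0$ to $\Phi_\eps$ from Lemma~\ref{thm:layers}, extended by $\Phi_\eps$.
With $t=\mathrm{dist}(\cdot,\partial D)$ define
\begin{equation*}
\sigma_\eps=g\,e_r+\sqrt{\eps^{-2}\chi_\eps(t/\eps)^2-g^2}\;e_\theta\quad\text{on }D
\end{equation*}
and $\sigma_\eps=0$ elsewhere.
The two layers have width at most $\eps\Phi_\eps^2/\eta\to0$, so for small $\eps$ they miss $\spt g$ and $\sigma_\eps$ is well-defined.
Between the layers $\eps|\sigma_\eps|=\Phi_\eps$ holds exactly.
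Computing the energy of the layers as in Lemma~\ref{thm:flooding} we find
\begin{equation*}
E^c_\eps[\sigma_\eps]\leq2\pi(1+\eta)(B(\Phi_\eps)+\eta)+\pi c(\Phi_\eps)/\eps+C_{\eta,g}\,\eps\Phi_\eps^2\,.
\end{equation*}
The divergence
\begin{equation*}
f^g_\eps=\div(ge_r)+\tfrac1r\partial_\theta\sqrt{\eps^{-2}\Phi_\eps^2-g^2}
\end{equation*}
does not depend on $\eta$ and converges uniformly to $\div(ge_r)$.
Since $\eta$ is arbitrary,
\begin{equation}\label{eqn:ceiling}
\limsup_{\eps\to0}m^c_\eps(f^g_\eps)\leq\pi d\,.
\end{equation}

Now choose $n$ points $x_j$ in $\{0.3\leq r\leq0.4\}$ with mutual distances at least $1/(C\sqrt n)$, and let $f=\sum_j(\delta_{x_j}-\delta_{2x_j})$.
By \eqref{eqn:circles}, $m^\tau(f)\geq\tau(1)\sqrt n/C\geq M$ for large $n$.
The measure $f$ is the divergence of the unit flux along the radial segments $[x_j,2x_j]$.
Since $\div(ge_r)\,\d x=\partial_r(rg)\,\d r\,\d\theta$, mollifying this flux in the variables $(r,\theta)$ gives smooth $g_k$ with $\div(g_ke_r)\wto f$ and $\|\div(g_ke_r)\|_{L^1}\leq2n$.
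The first claim follows from \eqref{eqn:ceiling} with $f_\eps=f_\eps^{g_k}$ and $k=k(\eps)\to\infty$ slowly enough.

Hence Problem~\ref{pbm:consistent} has no solution for bounded $\tau\neq0$.
For unbounded $\tau$, a sublinear $c$ with $\tau^c=\tau$ exists by \cite[\S3]{Wi19}, and it is a solution by Theorem~\ref{thm:limit}.
\end{proof}

\begin{remark}[Fixed smooth data]
The failure is not caused by the approximation of $f$.
For radial $g\neq0$ we have $f^g_\eps=\div(ge_r)$ exactly, so \eqref{eqn:ceiling} holds for every multiple of this fixed smooth function.
The branched transport cost, extended to such data by relaxation, still satisfies \eqref{eqn:circles}.
Placing of the order of $r^{-2}$ disjoint discs of a small radius $r$ in $\{\div(ge_r)>0\}$ shows that it tends to infinity with the multiple.
\end{remark}

\begin{remark}[Normalization and boundary condition]
If only probability measures are transported, as in \cite{Wi19}, then $m^\tau$ depends only on $\tau|_{[0,1]}$.
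If the left derivative of $\tau$ at $1$ is positive, one can continue $\tau$ to an unbounded cost and thereby avoid lakes.
If it is zero, as in Example~\ref{exm:Steiner} for $n\geq2$, every admissible continuation is bounded.
Also, requiring only the normal component of $\sigma$ to vanish on $\partial\Omega$ can only lower $m^c_\eps$, so it does not remove the gap to $m^\tau$.
\end{remark}

It remains to try phase field costs that depend on $\eps$.
A natural route to the Steiner problem is through the energies of Oudet and Santambrogio with a small exponent.
By \cite[\S2]{Wi19}, the cost $w^\alpha$, $\alpha\in(0,1)$, is induced by the sublinear function
\begin{equation*}
c^{(\alpha)}(\phi)=K_\alpha^{2\frac{1-\alpha}{1+\alpha}}\phi^{2\gamma-2}\quad(\phi>0)\,,
\qquad
\gamma=\frac{3\alpha}{1+\alpha}\,,
\qquad
K_\alpha=\frac{3\,\alpha^{\frac1{1-\alpha}}\,\Gamma(\frac12+\frac\alpha{1-\alpha})}{2\sqrt{2\pi}\,\Gamma(1+\frac\alpha{1-\alpha})}\,.
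\end{equation*}

\begin{theorem}[Vanishing exponent]\label{thm:Steiner}
Let $c_\eps=c^{(\alpha_\eps)}$ with $\alpha_\eps\to0$ and $\alpha_\eps\log\frac1\eps\to\lambda\in[0,\infty]$.
Then for every source $f$,
\begin{equation*}
\lim_{\eps\to0}m_\eps^{c_\eps}(f*\rho_\eps)=m^{\mathbf1,\kappa}(f)
\qquad\text{with }\kappa=\tfrac12e^{3\lambda/2}\,.
\end{equation*}
For the sources $f_X$ from Example~\ref{exm:Steiner}, the limit equals $S(X)$ for all $X$ if and only if $\lambda=\infty$.
For $\lambda=0$ it equals $\frac12\Per(\conv X)$.
\end{theorem}
\begin{proof}
Condition \eqref{eqn:H0} holds with $\tau=\mathbf1$.
We drop the index of $\alpha_\eps$.
From $K_\alpha/\alpha\to3/(2\sqrt2)$ and $\alpha^\alpha\to1$ we obtain
\begin{equation*}
B_\eps(\phi)=\beta\phi^\gamma\quad\text{with }\beta=B_\eps(1)\to\tfrac12\,,
\qquad
c_\eps(\phi)=\frac{\gamma^2B_\eps(\phi)^2}{2\phi^2}\,,
\qquad
\gamma\log\tfrac1\eps\to3\lambda\,.
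\end{equation*}
If $\delta\leq B_\eps(\phi)\leq k<\kappa$, then $c_\eps(\phi)\geq\frac12\gamma^2\delta^2(\beta/k)^{2/\gamma}$, and hence
\begin{equation*}
\gamma\log\frac{c_\eps(\phi)}\eps\geq\gamma\log\frac1\eps+2\log\frac\beta k+\gamma\log\frac{\gamma^2\delta^2}2\longrightarrow3\lambda-2\log(2k)>0\,.
\end{equation*}
Since $\gamma\to0$, this proves \eqref{eqn:H1}.
For $\lambda<\infty$ set $\vartheta=\max\{\alpha,\sqrt\eps\}$ and $\Phi_\eps=\sqrt{\vartheta/\eps}\to\infty$.
Then $\gamma\log\vartheta\to0$, so $B_\eps(\Phi_\eps)\to\kappa$.
Moreover $\eps\Phi_\eps^2=\vartheta\to0$ and $c_\eps(\Phi_\eps)/\eps=\gamma^2B_\eps(\Phi_\eps)^2/(2\vartheta)=O(\alpha)$, which proves \eqref{eqn:H2}.
Theorems~\ref{thm:lower} and \ref{thm:upper} give the limit, and the remaining statements follow from Example~\ref{exm:Steiner}.
\end{proof}

All proofs apply along sequences $\eps\to0$.
If $\alpha_\eps\log\frac1\eps$ does not tend to infinity, we may therefore pass to a sequence with $\lambda<\infty$, and convergence to $S(X)$ fails for all sufficiently fine grids $X$.
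A linear penalty excludes the vortices under a much milder relation between the parameters.

\begin{theorem}[Linear penalty]\label{thm:penalty}
Let $\tau$, $d$, and $c$ be as in Theorem~\ref{thm:limit}, and let $c_\eps(\phi)=c(\phi)+b_\eps\phi$ with $0<b_\eps\to0$.
Then for every source $f$,
\begin{equation*}
\lim_{\eps\to0}m^{c_\eps}_\eps(f*\rho_\eps)=
\begin{cases}
m^\tau(f)&\text{if }b_\eps/\eps\to\infty,\\
m^{\tau,d/2}(f)&\text{if }b_\eps/\eps\to0\text{ and $c$ vanishes for large arguments.}
\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
We have $\tau_\eps(w)=\tau(w)+b_\eps w$, so \eqref{eqn:H0} holds.
Furthermore $B(\phi)\leq B_\eps(\phi)\leq B(\phi)+\sqrt{b_\eps}\phi^{3/2}$, so $B_\eps(\phi)\geq\delta$ keeps $\phi$ away from zero, uniformly for small $\eps$.
In the first case \eqref{eqn:H1} with $\kappa=\infty$ follows from $c_\eps(\phi)/\eps\geq\phi b_\eps/\eps$.
In the second case $d<\infty$ by \eqref{eqn:plateau}, and \eqref{eqn:H1} with $\kappa=d/2$ follows as in Theorem~\ref{thm:limit}.
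By Lemma~\ref{thm:levels} we have $B\leq d/2$, so \eqref{eqn:H2} holds with $\Phi_\eps=\min\{\eps^{-1/4},\sqrt{\eps/b_\eps}\}$.
In both cases Theorems~\ref{thm:lower} and \ref{thm:upper} conclude the proof.
\end{proof}

\end{document}
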